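\documentclass[10pt]{article}
\usepackage{fullpage,parskip,amsmath,amsthm,amssymb,booktabs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\med}{median}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Optimal Rates for Agnostic Active Learning of\\ Single Index Models in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gajjar et al.\ (COLT 2024) showed that a Lipschitz single index model $f(\ip{w}{x})$ can be fitted to arbitrary labels on $n$ arbitrary points of $\R^d$, up to a constant factor and an additive error $\eps\|Xw^\star\|^2$, by reading about $d/\eps^2$ labels. We ask how many labels are needed when $d$ is fixed and $\eps\to0$, and we determine the exponent for every $d$. Up to factors $\eps^{-o(1)}\operatorname{polylog}n$, the answer is $\eps^{-(d+1)/(d+5)}$ when the link $f$ is known, and $\eps^{-1/2}+\eps^{-(d+1)/(d+5)}$ when it is unknown. Thus knowing the link improves the exponent only in dimensions one and two. Both rates are polynomially better than the $\Omega(1/\eps)$ required by leverage score sampling. For an unknown link and $d\ge2$ they also need adaptivity: non-adaptive algorithms must read $\eps^{-(d+1)/(d+3)+o(1)}$ labels. The proofs connect the label complexity to the minimal distance problem of incidence geometry.
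\end{abstract}

\section{Introduction}
An active learner sees a data matrix $X\in\R^{n\times d}$ in full and pays for each entry of the label vector $y\in\R^n$ that it reads. In the \emph{agnostic} setting $y$ is arbitrary, and the learner competes with the best fit from a given model class. For linear models, $O(d)$ labels give a constant factor approximation in squared loss \cite{CP}. In particular, the error is zero when the model is correct.

For non-linear models an additive error remains even on noiseless data, and the budget of labels determines how small it can be made. Previous work has concentrated on how the budget grows with the dimension. We study the other regime, in which the number of features is fixed and high accuracy is wanted, as for a surrogate model with a few physical parameters.

\subsection{Single Index Models}
A single index model predicts $f(Xw)$, where the link $f:\R\to\R$ acts entrywise. Let $\Lip_1$ be the set of $1$-Lipschitz links with $f(0)=0$. Results for $L$-Lipschitz links follow on replacing $\eps$ by $\eps/L^2$. The link ranges over a class $\cF$, which is either $\{f\}$ for some $f\in\Lip_1$ (\emph{known link}) or all of $\Lip_1$ (\emph{unknown link}). Call $\hat y\in\R^n$ \emph{$(C,\eps)$-accurate} if
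\begin{equation}\label{eq:acc}
\|\hat y-y\|^2\le C\|f(Xw)-y\|^2+\eps\|Xw\|^2\qquad\text{for all }f\in\cF,\ w\in\R^d.
\end{equation}
The additive term cannot be dropped \cite{GHM}. Earlier papers state \eqref{eq:acc} for an optimal pair $(f^\star,w^\star)$, and in that form our starting point is the following.

\begin{theorem}[Gajjar, Tai, Xu, Hegde, Li and Musco \cite{G24}]
For an absolute constant $C$, leverage score sampling achieves \eqref{eq:acc} at $(f^\star,w^\star)$ with $\tilde O(d/\eps^2)$ labels for a known link, and with $\tilde O(d\eps^{-2}\log^2n)$ labels for an unknown link.
\end{theorem}

The factor $C$ was later improved to $1+\eps$ with the same number of labels, up to logarithms, for known links \cite{LT} and for unknown links \cite{ILTW}. For the factor $1+\eps$, the dependence $\eps^{-2}$ is optimal \cite{LT}. That lower bound does not apply to a constant factor, for which \cite{G24} asks whether $1/\eps$ is attainable.

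\subsection{Comparison to Leverage Score Sampling}
For squared loss, all of these algorithms sample rows by their leverage scores, and no analysis of that rule can go below $1/\eps$. To see this, take $d=1$, $X=(2,1,\dots,1)^\top$, $f(t)=\max(t-1,0)$ and $n=\lfloor1/(2\eps)\rfloor$ with $\eps$ small. The weights $w=0$ and $w=1$ fit $y=0$ and $y=e_1$ exactly. Then \eqref{eq:acc} forces $\hat y=0$ in the first case and $\hat y\ne0$ in the second. So the first label must be read, and each draw finds it with probability $4/(n+3)=O(\eps)$.

The first row is nevertheless easy to recognize without labels, because it lies alone in a wide interval. This suggests that the true complexity depends on how many rows can each be separated from all the others by a slab.

\subsection{Our Results}
In the next two theorems $d\ge1$ and $\gamma,\kappa\in(0,1)$ are fixed, and hidden constants depend on them. The matrix $X\in\R^{n\times d}$ with $n\ge2$, the labels $y$ and $\eps\in(0,1)$ are arbitrary. The power of $\log n$ is an absolute constant.

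\begin{theorem}[Known link]\label{thm:known}
For every $f\in\Lip_1$, there is an algorithm that reads
\[O\big(\eps^{-\frac{d+1}{d+5}-\kappa}\log^{O(1)}n\big)\]
labels in $O(\log(2/\eps))$ adaptive rounds and returns $\hat w$ such that, with probability at least $99/100$, $f(X\hat w)$ is $(1+\gamma,\eps)$-accurate for $\{f\}$.
\end{theorem}

\begin{theorem}[Unknown link]\label{thm:unknown}
There is an algorithm that reads
\[O\big(\eps^{-\max\{\frac12,\frac{d+1}{d+5}\}-\kappa}\log^{O(1)}n\big)\]
labels in $O(\log(2/\eps))$ adaptive rounds and returns $\hat f\in\Lip_1$ and $\hat w$ such that, with probability at least $99/100$, $\hat f(X\hat w)$ is $(1+\gamma,\eps)$-accurate for $\Lip_1$.
\end{theorem}

Both exponents are optimal, even if the learner may output an arbitrary vector.

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $d$, $C$ and $\kappa>0$, and let $\eps$ be small enough. In each case below there is a matrix with $d$ columns and at most $1/\eps$ rows on which every algorithm that is $(C,\eps)$-accurate with probability $2/3$ for all $y$ reads, in the worst case, at least
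\begin{enumerate}
\item[(a)] $\eps^{-\frac{d+1}{d+5}+\kappa}$ labels, for one known link that depends on none of the parameters;
\item[(b)] $\eps^{-\max\{\frac12,\frac{d+1}{d+5}\}+\kappa}$ labels, for an unknown link;
\item[(c)] $\eps^{-\frac{d+1}{d+3}+\kappa}$ labels, for an unknown link, if the queries are non-adaptive.
\end{enumerate}
\end{theorem}

The hard label vectors are noiseless. Hence the lower bounds also hold when, as in \cite{LT,ILTW}, \eqref{eq:acc} is required only at the optimal pair of smallest $\|Xw^\star\|$. The resulting exponents of $1/\eps$ are as follows.

\begin{center}
\begin{tabular}{lccccc}
\toprule
&$d=1$&$d=2$&$d=3$&$d=4$&$d=5$\\
\midrule
Previous upper bounds \cite{G24,LT,ILTW}&2&2&2&2&2\\
Known link (tight)&1/3&3/7&1/2&5/9&3/5\\
Unknown link (tight)&1/2&1/2&1/2&5/9&3/5\\
Unknown link, non-adaptive (lower bound)&1/2&3/5&2/3&5/7&3/4\\
\bottomrule
\end{tabular}
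\end{center}

\paragraph{Technical contributions in Theorem~\ref{thm:known}.}
The algorithm keeps a current prediction $c$ and samples each row according to the largest share of $\|f(Xw)-c\|^2+\eps\|Xw\|^2$ that the row can carry. If $c=0$, a row can carry a large share only when some slab through it contains few other rows. For general $c$, the vector $f(Xw)-c$ need not be nearly constant on any slab. To detect differences of size $\Delta$, we therefore group the rows by the value of $c_j$ \emph{modulo} $4\Delta$. Sixteen groups suffice, and within each group the slab argument applies again.

\paragraph{Technical contributions in Theorem~\ref{thm:unknown}.}
An unknown link has about $\eps^{-1/2}$ degrees of freedom, and a union bound over links would multiply the cost by that number. We make the two costs add. For each direction of $w$, the models lie near a subspace of dimension about $\eps^{-1/2}$. One round of queries selects a short list of directions whose leverage scores dominate those of \emph{every} direction, outside a set of rows on which the residual matters little. A second round samples from this list.

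\subsection{Additional Discussion of Related Work}
Sensitivity sampling is due to Langberg and Schulman \cite{LS}, and Varadarajan and Xiao \cite{VX} bound total sensitivity through a geometric extremal problem. Our isolated points play the role that the star number of Hanneke and Yang \cite{HY} plays in classification. Dimension-dependent exponents of $1/\eps$ are known for subspace sketches \cite{LLW}, a problem without hidden labels. Recovery of ridge functions from queries anywhere in a cube or ball is studied in \cite{CDDKP,MUV}. Here both the queries and the loss are confined to an arbitrary finite set.

The minimal distance problem asks how many points of the unit square can each lie on a line that stays $\delta$-far from the other points. Cohen, Pohoata and Zakharov \cite{CPZ} proved the upper bound $\delta^{-3/2-o(1)}$ in their work on Heilbronn's triangle problem, and Pohoata \cite{Poh} showed that it is sharp. We need the upper bound for hyperplanes in $\R^d$, and a construction in which many of the hyperplanes are parallel. These two statements serve only as tools, and the appendices prove them in full. Our contribution is the determination of the label complexity.

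\paragraph{Remark on computational efficiency.}
As in \cite{G24,LT,ILTW}, only labels are counted, and the algorithms solve non-convex optimization problems. Our constants also have an unspecified dependence on $d$, so the earlier bounds remain the relevant ones in high dimension.

\section{Notation}
The rows of $X$ are $x_1,\dots,x_n$, the standard basis vectors are $e_j$, and $\|\cdot\|$ is the Euclidean norm. For $A\subset[n]$, the vector $r_A$ agrees with $r$ on $A$ and vanishes elsewhere. We put
\[\alpha_d=\frac{d+1}{d+5},\qquad \ell=\log(en/\eps).\]
Constants hidden by $\lesssim$ may depend on $d$ and $\kappa$. When a pair $(f,w)$ is under discussion, $h$ denotes $f(Xw)$. Symbols introduced in the appendices are local to them.

\section{Preliminaries}\label{sec:prelim}
The problem depends only on the column span of $X$, and our exponents are non-decreasing in $d$. For the upper bounds we may thus assume that $X$ has $d$ orthonormal columns. Then $\|h\|\le\|Xw\|=\|w\|$, $\|x_j\|\le1$ and $\sum_j\|x_j\|^2=d$.

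We split the rows into \emph{shells}. For $\rho=1,\frac12,\frac14,\dots$, the shell of radius $\rho$ contains the rows with $\rho/2<\|x_j\|\le\rho$, except that the first radius $\rho\le n^{-1/2}$ takes all remaining rows. There are $O(\ell)$ shells. If $\rho_j$ is the radius of the shell containing $j$, then
\begin{equation}\label{eq:shell}
\|x_j\|\le\rho_j,\qquad \rho_j\ge\frac1{2\sqrt n},\qquad \sum_j\rho_j^2\le5d.
\end{equation}

\subsection{Isolating slabs}
\begin{definition}
Let $N_d(\delta)$ be the largest $N$ for which there are points $p_1,\dots,p_N$ in the unit ball of $\R^d$ and unit vectors $\theta_1,\dots,\theta_N$ with $|\ip{\theta_i}{p_i-p_j}|\ge\delta$ for all $i\neq j$.
\end{definition}

\begin{lemma}[Appendix~\ref{app:pack}]\label{lem:pack}
For every $\kappa>0$ and $\delta\in(0,1]$, we have $N_d(\delta)\lesssim\delta^{-(d+1)/2-\kappa}$.
\end{lemma}

\begin{lemma}[Appendix~\ref{app:con}]\label{lem:con}
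Let $\kappa\in(0,1/4)$ and let $\delta$ be small enough. There is a set $P\subset[1,2]^d$ consisting of $g=\lceil\delta^{-(d-1)/2+\kappa}\rceil$ classes of $M=\lceil\delta^{-1+\kappa}\rceil$ points each, with the following property. Each class $a$ has a vector $\theta_a$, with non-negative entries summing to $1$, such that $|\ip{\theta_a}{p-p'}|\ge\delta$ for all $p$ in class $a$ and all $p'\in P\setminus\{p\}$.
\end{lemma}

\section{Main Results}
Both algorithms approximately minimize the regularized loss of \cite{G24},
\[\Phi(f,w)=\|h-y\|^2+\eps\|w\|^2.\]
Given a known vector $c\in\R^n$, set $r=y-c$ and $\Psi(f,w)=\|h-c\|^2+\eps\|w\|^2$. Then
\begin{equation}\label{eq:expand}
\Phi=\|r\|^2+\Psi-2\ip{h-c}{r}.
\end{equation}
The first term does not depend on $(f,w)$ and the second needs no labels. It remains to estimate the third, which is done by the following lemma, proved in Section~\ref{sec:est}.

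\begin{lemma}[Uniform estimation]\label{lem:est}
Let $c\in\R^n$ and $\eta,\beta\in(0,1)$. With at most two rounds of queries one can construct a function $E$ such that, with probability at least $1-\beta$,
\begin{equation}\label{eq:est}
|E(f,w)-\ip{h-c}{r}|\le\eta\big(\Psi(f,w)+\|r\|^2\big)\qquad\text{for all }f\in\cF,\ w\in\R^d.
\end{equation}
The number of queries is $\lesssim m_0(\ell/(\eta\beta))^{O(1)}$, where $m_0=\eps^{-\alpha_d-\kappa}$ for a known link and $m_0=\eps^{-\alpha_d-\kappa}+\eps^{-1/2}$ for an unknown link. The function $\Psi-2E$ attains its minimum.
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:known} and~\ref{thm:unknown}]
Put $\eta=\gamma/100$, $T=\lceil\log_2(4/(\gamma\eps))\rceil$ and $\beta=1/(100T)$. Start from $w_0=0$ and any $f_0\in\cF$. At step $t$, apply Lemma~\ref{lem:est} with $c=f_t(Xw_t)$ and fresh randomness, and let $(f_{t+1},w_{t+1})$ minimize $\Psi-2E$. With probability at least $99/100$, \eqref{eq:est} holds in all $T$ steps.

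Write $\Phi_t=\Phi(f_t,w_t)$ and $\Phi^\star=\inf\Phi$. At step $t$ we have $\|r\|^2\le\Phi_t$ and $\Psi\le2\Phi+2\|r\|^2$. By \eqref{eq:expand} and \eqref{eq:est}, the function $\|r\|^2+\Psi-2E$ differs from $\Phi$ by at most $4\eta\Phi+6\eta\Phi_t$ everywhere. Therefore
\[(1-4\eta)\Phi_{t+1}\le(1+4\eta)\Phi^\star+12\eta\Phi_t,
\qquad\text{so}\qquad
\Phi_{t+1}-\Phi^\star\le\frac\gamma4\Phi^\star+\frac12(\Phi_t-\Phi^\star).\]
For every $(f,w)$ we have $\|y\|^2\le2\|h-y\|^2+2\|w\|^2$, so $\Phi_0=\|y\|^2\le2\Phi^\star/\eps$. It follows that $\Phi_T\le(1+\gamma)\Phi^\star$, and $f_T(Xw_T)$ is $(1+\gamma,2\eps)$-accurate. Finally, halve $\eps$, and halve $\kappa$ to absorb the powers of $\log(1/\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The rows of $X$ are the points of Lemma~\ref{lem:con}, so $\ip{\theta_a}{x_j}\in[1,2]$ for all $a,j$. For small $\delta$ we have
\[g\le\delta^{-(d-1)/2}\qquad\text{and}\qquad\delta^{-(d+1)/2+2\kappa}\le gM\le\delta^{-(d+1)/2}.\]
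We draw $y$ at random, so it suffices to consider a deterministic algorithm with $m$ queries. In each case the stated bound follows after decreasing $\kappa$.

\emph{(a)} Let $f(t)=\sum_{k\ge1}\max(0,\,4^k/2-|t-8^k|)$. The tents have disjoint supports, so $f\in\Lip_1$. Let $\delta=2^{-k}$ be the smallest power of two with $\delta^{(d+5)/2}\ge100\eps$, and use all $n=gM$ points. For a row $j$ in class $a$, put $w_j=8^k\theta_a/\ip{\theta_a}{x_j}$. The entries of $Xw_j$ lie in $[8^k/2,\,2\cdot8^k]$, which meets only the $k$th tent. The $j$th entry equals $8^k$, and the others differ from it by at least $4^k/2$. Hence $f(Xw_j)=4^ke_j/2$.

Let $y$ be this vector for a uniformly random $j$. The squared error allowed by \eqref{eq:acc} is at most $4\eps n\cdot64^k\le16^k/25$, so $\|\hat y-y\|\le4^k/5$. No output satisfies this for two different $j$. The algorithm sees only zeros unless it queries row $j$, so it succeeds with probability at most $(m+1)/n$. Thus $m\ge2n/3-1$.

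\emph{(b), (c)} Pick a class $a$. Let $y_j=\pm\delta/2$ on that class, with independent uniform signs, and let $y_j=0$ elsewhere. Then $y=f(X\theta_a)$, where $f\in\Lip_1$ is a sum of signed tents of half-width $\delta/2$. The squared error allowed is at most $4\eps n$. Suppose that at least $M/2$ rows of class $a$ are not queried. Given $a$ and the answers, their signs are still independent and uniform. With conditional probability at least $1/2$, at least half of them satisfy $\hat y_jy_j\le0$, and then $\|\hat y-y\|^2\ge M\delta^2/16$.

For (b), keep only one class and take $\delta=10\sqrt\eps$. Then $4\eps n=M\delta^2/25$, so $m\le M/2$ implies failure with probability at least $1/2$. This gives the exponent $1/2$, and (a) gives the exponent $\alpha_d$.

For (c), keep all classes, choose $a$ uniformly, and take $\delta^{(d+3)/2}=100\eps$. Again $4\eps n\le M\delta^2/25$. A set of $m\le n/10$ queries fixed in advance contains more than $M/2$ rows of class $a$ with probability at most $1/5$. The algorithm then fails with probability at least $2/5$. Thus $m>n/10$.
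\end{proof}

\section{Proof of the uniform estimation lemma}\label{sec:est}
\subsection{Total sensitivity around an arbitrary vector}
With the convention $0/0=0$, define
\[s_j(c)=\sup_{f\in\Lip_1,\,w\in\R^d}\frac{(h_j-c_j)^2}{\|h-c\|^2+\eps\|w\|^2}.\]

\begin{lemma}\label{lem:sens}
For every $c\in\R^n$, we have $\sum_js_j(c)\lesssim\eps^{-\alpha_d-\kappa}\ell^4$.
\end{lemma}

\begin{proof}
For $R>0$ with $R\ge\|c\|$, let $s_j(c,R)$ be the supremum of $(h_j-c_j)^2/(\|h-c\|^2+\eps R^2)$ over $f\in\Lip_1$ and $\|w\|\le R$. Put $\delta=\eps^{2/(d+5)}$. The first three steps show that
\begin{equation}\label{eq:sensR}
\sum_js_j(c,R)\lesssim\frac{\delta^2}{\eps}+\ell^3N_d(\delta/4)\lesssim\eps^{-\alpha_d-\kappa}\ell^3,
\end{equation}
where the second inequality is Lemma~\ref{lem:pack}.

\textbf{Step 1: Small differences.} If $|h_j-c_j|\le\delta\rho_jR$, the ratio is at most $\delta^2\rho_j^2/\eps$. By \eqref{eq:shell}, these bounds sum to at most $5d\delta^2/\eps$. Otherwise, since $|h_j-c_j|\le2R$, we have $\Delta<|h_j-c_j|\le2\Delta$ for one of $O(\ell)$ scales $\Delta=2^k\delta\rho_jR$ with $k\ge0$.

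\textbf{Step 2: Grouping modulo $4\Delta$.} Fix a shell of radius $\rho$ and a scale $\Delta$. Cut $\R/4\Delta\Z$ into sixteen arcs of length $\Delta/4$, and group the rows of the shell by the arc containing $c_j$. For $j$ in a group $P$, define
\[n_j=\min_{\|\theta\|=1}\#\{i\in P:\ |\ip{\theta}{x_i-x_j}|<\delta\rho/4\}.\]
Suppose that $\Delta<|h_j-c_j|\le2\Delta$. At least $n_j$ rows $i\in P$ satisfy $|\ip{w}{x_i-x_j}|\le\Delta/4$. For each of them, $h_i-c_i$ is within $\Delta/2$ of $h_j-c_j$ modulo $4\Delta$. Since $h_j-c_j$ is at distance more than $\Delta$ from $4\Delta\Z$, we get $|h_i-c_i|\ge\Delta/2$. Hence $\|h-c\|^2\ge n_j\Delta^2/4$, and the ratio is at most $16/n_j$.

\textbf{Step 3: Counting rows in sparse slabs.} We use the sampling argument of Clarkson and Shor \cite{CS}. Fix a minimizing slab for each $j\in P$, and keep each row of $P$ independently with probability $1/(2K)$. A row with $n_j\le K$ is the only kept row in its slab with probability at least $1/(4K)$. The points $x_j/\rho$ for which this happens number at most $N_d(\delta/4)$. Thus $\#\{j\in P:n_j\le K\}\le4KN_d(\delta/4)$ for every $K\ge1$. The $t$th smallest $n_j$ is therefore at least $t/(4N_d(\delta/4))$, and $\sum_{j\in P}1/n_j\lesssim\ell N_d(\delta/4)$. Summing over groups, scales and shells proves \eqref{eq:sensR}.

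\textbf{Step 4: All radii.} Replacing $(f,w)$ by $(f(\|w\|\,\cdot)/\|w\|,\,w/\|w\|)$ shows that $s_j(0)\le s_j(0,1)$. Now let $c\neq0$. If $\|w\|\le\|c\|/2$ or $\|w\|\ge\|c\|/\sqrt\eps$, then $\Psi\ge\|c\|^2/4$, and so $\|h\|^2+\eps\|w\|^2\le10\Psi$. In this case
\[\frac{(h_j-c_j)^2}{\Psi}\le20s_j(0)+\frac{8c_j^2}{\|c\|^2}.\]
Otherwise $R/2<\|w\|\le R$ for one of $O(\ell)$ radii $R=2^k\|c\|$ with $k\ge0$, and the ratio is at most $4s_j(c,R)$. Sum these bounds and apply \eqref{eq:sensR}.
\end{proof}

Put $\sigma_j=s_j(c)+1/n$ and $S=\sum_j\sigma_j$. These numbers are computed without labels, $S\lesssim\eps^{-\alpha_d-\kappa}\ell^4$, and
\begin{equation}\label{eq:point}
(h_j-c_j)^2\le\sigma_j\Psi(f,w)\qquad\text{for all }j,f,w.
\end{equation}
It suffices to prove \eqref{eq:est} with $O(\eta)$ in place of $\eta$. Our estimators vanish if $r=0$, so we assume $r\ne0$. We use the standard fact that if each of $K$ independent trials succeeds with probability at least $3/4$, then a strict majority succeeds with probability at least $1-e^{-K/8}$. We take $K$ odd.

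\subsection{Known link}
Draw $K$ batches, each of $m=\lceil4S/\eta^2\rceil$ independent indices with law $\sigma/S$, and set
\[r^{(k)}=\frac Sm\sum_{j\in\text{batch }k}\frac{r_j}{\sigma_j}e_j,\qquad E(f,w)=\med_k\,\ip{h-c}{r^{(k)}}.\]
For fixed $w$, each inner product has mean $\ip{h-c}r$ and, by \eqref{eq:point}, variance at most $S\Psi\|r\|^2/m$. By Chebyshev's inequality, the error $\mathrm{err}(w)=E(f,w)-\ip{h-c}r$ satisfies
\begin{equation}\label{eq:fixedw}
|\mathrm{err}(w)|\le\eta\sqrt\Psi\,\|r\|
\end{equation}
with probability at least $1-e^{-K/8}$.

Since $S\le n+1$, we always have $\|r^{(k)}-r\|\le B\|r\|$ with $B=3n^2$. So $\mathrm{err}$ is $B\|r\|$-Lipschitz and $|\mathrm{err}(w)|\le B\|r\|\sqrt\Psi$. Outside the ball $\|w\|\le B\|r\|/(\eta\sqrt\eps)$, this is at most $\eta\Psi$. The ball has an $(\eta\|r\|/B)$-net whose size has logarithm $\lesssim\ell+\log(1/\eta)$. For a suitable $K\lesssim\ell+\log(1/(\eta\beta))$, \eqref{eq:fixedw} holds on the whole net with probability at least $1-\beta$. As $\sqrt\Psi$ is $2$-Lipschitz in $w$, we obtain $|\mathrm{err}(w)|\le3\eta(\Psi+\|r\|^2)$ on the ball. Finally, $\Psi-2E$ is continuous and tends to infinity with $\|w\|$, so it attains its minimum. \qed

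\subsection{Unknown link}
\paragraph{Step 1: A subspace for each direction.}
Let $\xi=\eta\sqrt\eps$, and let $\Theta$ be a $\xi$-net of the unit sphere with $\log|\Theta|\lesssim\ell+\log(1/\eta)$. For $\theta\in\Theta$, split each shell according to the value of $\lfloor\ip\theta{x_j}/(\xi\rho_j)\rfloor$. Let $U_\theta$ be spanned by $c$ and the indicator vectors of the pieces, so that $\dim U_\theta\lesssim\ell/\xi$.

Suppose that $\theta$ maximizes $\ip\theta w$ over $\Theta$. Then $\|h-f(\|w\|X\theta)\|\le\xi\|w\|$, and the entries of $f(\|w\|X\theta)$ vary by at most $\xi\rho_j\|w\|$ on the piece containing $j$. By \eqref{eq:shell},
\begin{equation}\label{eq:dist}
\operatorname{dist}(h-c,U_\theta)\lesssim\xi\|w\|\le\eta\sqrt\Psi.
\end{equation}
Let $\Pi_\theta$ be the orthogonal projection onto $U_\theta$, with leverage scores $\tau_j^\theta=\|\Pi_\theta e_j\|^2$. For $\Gamma\subset\Theta$, define
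\[q_j^\Gamma=\max\big(\{1/n\}\cup\{\tau_j^\theta:\theta\in\Gamma\}\big),\qquad A(\theta,\Gamma)=\{j:\tau_j^\theta>2q_j^\Gamma\}.\]
Thus $A(\theta,\Gamma)$ consists of the rows that sampling by $q^\Gamma$ would serve poorly for the direction $\theta$.

\paragraph{Step 2: Selecting a short list of directions.}
In the first round, draw $m_1$ independent indices with law $\sigma/S$. They define a random measure on $[n]$,
\[\mu(A)=\frac S{m_1}\sum_{\text{drawn }j\in A}\frac{r_j^2}{\sigma_j},\qquad\mathbb E\mu(A)=\|r_A\|^2.\]
Start with $\Gamma=\emptyset$. While some $\theta$ has $\mu(A(\theta,\Gamma))>\beta\eta^2\mu([n])$, add it to $\Gamma$. The potential $\sum_j\mu(\{j\})\log_2(nq_j^\Gamma)$ lies between $0$ and $\mu([n])\log_2n$, and each addition raises it by more than $\beta\eta^2\mu([n])$. So the process stops with $|\Gamma|\le G:=\lceil\log_2n/(\beta\eta^2)\rceil$. For the final list, write $q=q^\Gamma$ and $A_\theta=A(\theta,\Gamma)$.

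\paragraph{Step 3: The poorly served rows contribute little.}
Let $H=\{j:r_j^2>\sigma_j\|r\|^2/\eta^2\}$, a set used only in the analysis. By \eqref{eq:point},
\begin{equation}\label{eq:heavy}
\sum_{j\in H}|h_j-c_j|\,|r_j|\le\sqrt\Psi\sum_{j\in H}\sqrt{\sigma_j}\,|r_j|\le\eta\sqrt\Psi\,\|r\|.
\end{equation}
For a fixed set $A$, the variable $\mu(A\setminus H)$ is a sum of independent terms in $[0,\,S\|r\|^2/(m_1\eta^2)]$. If $\|r_{A\setminus H}\|^2\ge8\eta^2\|r\|^2$, the Chernoff bound gives $\mu(A\setminus H)>4\eta^2\|r\|^2$ except with probability $\exp(-m_1\eta^4/S)$. There are at most $(|\Theta|+1)^{G+1}$ sets $A(\theta,\Gamma)$ with $|\Gamma|\le G$. With
\[m_1=\big\lceil S\eta^{-4}\big((G+1)\log(|\Theta|+1)+\log(4/\beta)\big)\big\rceil,\]
this implication holds for all of them with probability at least $1-\beta/4$.

By Markov's inequality, $\mu([n])\le4\|r\|^2/\beta$ with probability at least $1-\beta/4$. On both events, the stopping rule gives $\mu(A_\theta)\le4\eta^2\|r\|^2$, and hence $\|r_{A_\theta\setminus H}\|\le3\eta\|r\|$, for every $\theta$. Together with \eqref{eq:heavy}, this yields
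\begin{equation}\label{eq:drop}
|\ip{h-c}{r_{A_\theta}}|\le4\eta\sqrt\Psi\,\|r\|\qquad\text{for all }\theta,f,w.
\end{equation}

\paragraph{Step 4: Estimating all projections from one sample.}
Let $Z=\sum_jq_j\lesssim G\ell/\xi$. In the second round, draw $K$ batches of $m_2=\lceil8Z/\eta^2\rceil$ independent indices with law $q/Z$, and set
\[g_\theta^{(k)}=\frac Z{m_2}\sum_{j\in\text{batch }k,\ j\notin A_\theta}\frac{r_j}{q_j}\,\Pi_\theta e_j.\]
Condition on the first round. The mean of $g_\theta^{(k)}$ is $g_\theta=\Pi_\theta(r-r_{A_\theta})$, and
\[\mathbb E\|g_\theta^{(k)}-g_\theta\|^2\le\frac Z{m_2}\sum_{j\notin A_\theta}\frac{\tau_j^\theta}{q_j}r_j^2\le\frac{\eta^2}4\|r\|^2.\]
Take the least odd $K\ge8\log(2|\Theta|/\beta)$. With probability at least $1-\beta/2$, for every $\theta$ a strict majority of the $g_\theta^{(k)}$ lie within $\eta\|r\|$ of $g_\theta$. Define
\[E(f,w)=\med_k\,\ip{h-c}{g_\theta^{(k)}},\]
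where $\theta$ maximizes $\ip\theta w$ and ties are broken in favor of the largest value of $E$. Then $|E-\ip{h-c}{g_\theta}|\le\eta\sqrt\Psi\|r\|$. By \eqref{eq:dist}, $\ip{h-c}{g_\theta}$ is within $O(\eta\sqrt\Psi\|r\|)$ of $\ip{h-c}{r-r_{A_\theta}}$. Adding \eqref{eq:drop} proves \eqref{eq:est}, and the number $m_1+Km_2$ of queries is as claimed.

The set of possible pairs $(h,w)$ is closed by the Arzel\`a--Ascoli theorem. By the tie-breaking rule, $\Psi-2E$ is lower semicontinuous on this set. It tends to infinity with $\|w\|$, so it attains its minimum. \qed

\section{Conclusion}
In fixed dimension, the cost of learning a single index model with a known link balances two terms. About $\delta^{-(d+1)/2}$ labels account for the rows that slabs of width $\delta$ can isolate, and $\delta^2/\eps$ labels account for all finer structure. An unknown link adds only the one-dimensional cost $\eps^{-1/2}$. We have not determined the exact non-adaptive exponent, for which Theorem~\ref{thm:lower}(c) is only a lower bound. Our hard links oscillate, so the optimal exponent for monotone links also remains open.

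\appendix
\section{Proof of the bound on isolated points, Lemma~\ref{lem:pack}}\label{app:pack}
The case $d=1$ is immediate, so let $k=d-1\ge1$. The strategy is the one used in the plane by Cohen, Pohoata and Zakharov \cite{CPZ}. We rescale an extremal configuration inside a suitable box, find many incidences at a coarse scale, and transfer them to the finest scale by Fourier analysis.

A \emph{flag} $\omega=(x,a,z)\in\R^k\times\R^k\times\R$ represents the point $(x,z)$ and the hyperplane through it with slope $a$ and intercept $b=z-\ip ax$. Put
\[D(\omega,\omega')=z'-z-\ip a{x'-x}=z'-\ip a{x'}-b.\]
Let $F(\delta)$ be the largest size of a set of flags in $[-1,1]^{2k+1}$ with $|D(\omega,\omega')|\ge\delta$ for all distinct $\omega,\omega'$. Sorting the vectors $\theta_i$ by their coordinate of largest absolute value and dividing by that coordinate gives $N_d(\delta)\le dF(\delta)$. The points of such a set of flags are $\Omega(\delta)$-separated, so $F(\delta)\lesssim\delta^{-d}$. It suffices to show that
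\[\alpha:=\limsup_{\delta\to0}\frac{\log F(\delta)}{\log(1/\delta)}\le\frac{d+1}2.\]

\subsection{Two analytic tools}
The first tool is a form of the high-low inequality \cite{GSW,CPZ}.

\begin{lemma}\label{lem:hl}
Let $\nu$ be a probability measure on flags in $[-1,1]^{2k+1}$. Let $M_P(w)$ and $M_H(w)$ be the largest masses of sets of flags whose $(x,z)$, respectively $(a,b)$, lie in a ball of radius $w$. Let $W(\lambda)=\iint e^{i\lambda D}\,d\nu\,d\nu$. Then for $\Lambda\ge1$,
\[\int_{\Lambda\le|\lambda|\le2\Lambda}|W(\lambda)|\,d\lambda\lesssim\big(\Lambda^{d+1}M_P(1/\Lambda)M_H(1/\Lambda)\big)^{1/2}.\]
\end{lemma}

\begin{proof}
Write $M_P,M_H$ for the values at $1/\Lambda$, and let $\hat P(\zeta)=\int e^{i\ip\zeta{(x,z)}}d\nu$. For a suitable unimodular function $\epsilon(\lambda)$, the left side equals $\int g(a,b)\,d\nu$, where
\[g(a,b)=\int_{\Lambda\le|\lambda|\le2\Lambda}\epsilon(\lambda)e^{-i\lambda b}\hat P(-\lambda a,\lambda)\,d\lambda.\]
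We have $|g|\le2\Lambda$, and the spectrum of $g$ lies in a ball of radius $O(\Lambda)$. So $g=g*K_\Lambda$, where $K_\Lambda=\Lambda^dK(\Lambda\,\cdot)$ for a fixed Schwartz function $K$, and $|g|^2\lesssim|g|^2*|K_\Lambda|$. The weight $\int|K_\Lambda((a,b)-\cdot)|\,d\nu$ is $O(\Lambda^dM_H)$ everywhere, and its integral outside $[-2,2]^k\times\R$ is $O(\Lambda^{-d-1})$. Hence
\[\int|g|^2d\nu\lesssim\Lambda^{1-d}+\Lambda^dM_H\int_{[-2,2]^k}\int_\R|g|^2\,db\,da.\]
By Plancherel's theorem in $b$ and the substitution $\zeta=(-\lambda a,\lambda)$, the double integral is $\lesssim\Lambda^{-k}\int_{\|\zeta\|\lesssim\Lambda}|\hat P|^2$. Majorizing the cutoff by a Gaussian bounds this by $O(\Lambda^{d-k}M_P)=O(\Lambda M_P)$. Since $M_P,M_H\gtrsim\Lambda^{-d}$, the term $\Lambda^{1-d}$ is absorbed. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

The second tool selects the box. Its proof uses the principle that a Lipschitz function is nearly linear where its slope is nearly maximal; see \cite{Pre}. Let $Q=[0,\infty)^2$ and write $|p|=p_1+p_2$ for $p\in Q$.

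\begin{lemma}\label{lem:lip}
Let $G:Q\to\R$ be Lipschitz, with $G(0)=0$ and $G(p)\ge c|p|$ for $|p|\le1$, where $c>0$. Put
\[\mathcal E_p(s)=G(p+se_1)+G(p+se_2)-2G(p).\]
For every integer $M\ge1$ there are rational $u,v\ge0$ and $t>0$ such that the points $p_i=(u+it,v)$, $0\le i\le M$, satisfy $|p_i|<1/(10d)$ and $\mathcal E_{p_i}(s)\ge0$ for $t/2\le s\le1-|p_i|$.
\end{lemma}

\begin{proof}
Let $C_0$ be the Lipschitz constant. Hidden constants and $K_1,K_2,K_3$ depend only on $c$ and $C_0$. Call $(p,\xi)\in Q\times\R^2$ \emph{admissible} if $|p|<1/(10d)$, $\xi_1+\xi_2\ge0$,
\[\kappa_p:=\inf_{0<s\le1-|p|}\frac{\mathcal E_p(s)}s>0,\qquad\text{and}\qquad G(p+z)\ge G(p)+\ip\xi z-o(\|z\|)\ \text{ as }z\to0\text{ in }Q.\]
The pair $(0,(c,c))$ is admissible, and every admissible $\xi$ lies in $[-C_0,C_0]^2$. For $b=(A,A)$ we have $\sqrt2(\|\xi+b\|-\|b\|)=\xi_1+\xi_2+O(1/A)$ on this square. Fix $A\ge3C_0$ so large that, on the square, $\|\xi+b\|\ge\|(c,c)+b\|$ implies $\xi_1+\xi_2\ge c$. Let $\Lambda^\star$ be the supremum of $\|\xi+b\|$ over admissible pairs.

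Let $\lambda>0$ be small. Choose an admissible pair $(p,\xi)$ with $\Lambda:=\|\xi+b\|>\Lambda^\star-\lambda$ and $\xi_1+\xi_2\ge c$. Both coordinates of $\theta=(\xi+b)/\Lambda$ exceed $1/3$. Put $\phi(z)=G(p+z)-G(p)-\ip\xi z$, and let $r>0$ be small in terms of all these choices.

\emph{Claim 1. Fix $K>0$. For small $r$, if $z\in Q$, $\|z\|\le Kr$ and $\phi(z)\le K\lambda r$, then $\mathcal E_{p+z}(s)\ge\min(c,\kappa_p)s/2$ for $6K\lambda r/c\le s\le1-|p+z|$.}

For $s\ge8C_0Kr/\kappa_p$, we have $\mathcal E_{p+z}(s)\ge\mathcal E_p(s)-4C_0Kr\ge\kappa_ps/2$. For smaller $s$, we have $\phi(z+se_i)\ge-o(r)$, so $\mathcal E_{p+z}(s)\ge cs-2K\lambda r-o(r)\ge cs/2$.

\emph{Claim 2. If $\|q-r\theta\|\le\sqrt\lambda\,r$, then $\phi(q)\lesssim\lambda r$.}

Let $\psi(z)=(\Lambda+\lambda)\|q-z\|-\Lambda\ip\theta{q-z}\ge\lambda\|q-z\|$. Since $\|q\|\le2r$ and $\|q\|-\ip\theta q\le\lambda r$, we have $\psi(0)\le K_1\lambda r$ with $K_1=\Lambda^\star+2$. Let $z$ minimize $\phi+\psi$ over the points of $Q$ within distance $(K_1+2)r$ of $q$. This set contains $0$, and $\phi\ge-\lambda r$ on it for small $r$. Therefore
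\[\phi(z)\le K_1\lambda r,\qquad\psi(z)\le(K_1+1)\lambda r,\qquad l:=\|q-z\|\le(K_1+1)r.\]
Suppose that $l\ge K_2\lambda r$ for a large constant $K_2$. Put $\theta'=(q-z)/l$ and $\xi'=(\Lambda+\lambda)\theta'-b$. From $\psi(z)\ge\Lambda l\|\theta-\theta'\|^2/2$ we get $\|\xi'-\xi\|\lesssim K_2^{-1/2}+\lambda$, so $\xi_1'+\xi_2'\ge c/2$. For $x\in Q$ with $\|x\|\le r$, the minimality of $z$ and the inequality $\|l\theta'-x\|\le l-\ip{\theta'}x+\|x\|^2/(2l)$ give
\[G(p+z+x)-G(p+z)\ge\ip{\xi'}x-\frac{\Lambda+\lambda}{2l}\|x\|^2.\]
Thus $\mathcal E_{p+z}(s)\ge cs/4$ for $s\le\min\{r,\,cl/(4(\Lambda+\lambda))\}$. If $K_2$ is large and $\lambda$ is small, Claim~1 with $K=K_1+3$ covers all larger $s$. So $(p+z,\xi')$ is admissible, although $\|\xi'+b\|=\Lambda+\lambda>\Lambda^\star$. This contradiction shows that $l<K_2\lambda r$, and Claim~2 follows because $\phi$ is Lipschitz.

By the two claims, every point $p'$ within distance $\sqrt\lambda\,r$ of $p+r\theta$ satisfies $\mathcal E_{p'}(s)\ge0$ for $K_3\lambda r\le s\le1-|p'|$. Take a rational $t\in[2K_3\lambda r,3K_3\lambda r]$. If $\lambda$ was chosen small in terms of $M$, this disc contains $M+1$ rational points of the required form.
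\end{proof}

\subsection{Completing the proof}
Suppose that $\alpha=(d+1)/2+2c$ with $c>0$. Let $\delta\to0$ along a sequence with configurations $\Omega$, as in the definition of $F(\delta)$, of size $\delta^{-\alpha+o(1)}$. Write $A\lessapprox B$ for $A\le\delta^{-o(1)}B$, and $A\approx B$ if this holds in both directions.

\paragraph{Step 1: Boxes.}
For $u,v\ge0$, define a partition $\cP(u,v)$ of the flags as follows. Cut $x$-space into grid cubes of side $\delta^u$ and $a$-space into grid cubes of side $\delta^v$. Over the cubes with centers $x_0,a_0$, cut according to the grid interval of length $\delta^{u+v}$, with center $z_0$, that contains $z-\ip{a_0}{x-x_0}$. The map
\begin{equation}\label{eq:rescale}
(x,a,z)\mapsto\Big(\frac{x-x_0}{\delta^u},\ \frac{a-a_0}{\delta^v},\ \frac{z-z_0-\ip{a_0}{x-x_0}}{\delta^{u+v}}\Big)
\end{equation}
sends the cell into $[-1,1]^{2k+1}$ and divides $D$ by $\delta^{u+v}$.

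Call a set of flags \emph{$(u,v)$-small} if all its pairs satisfy $\|x-x'\|\lesssim\delta^u$, $\|a-a'\|\lesssim\delta^v$ and $|D|\lesssim\delta^{u+v}$. Every cell of $\cP(u,v)$ is $(u,v)$-small, and every $(u,v)$-small set meets $O(1)$ cells. Under \eqref{eq:rescale}, $(u+s,v+s')$-small sets correspond to $(s,s')$-small sets. Let $|\cP|$ be the number of cells of a partition $\cP$ that meet $\Omega$. Since the unit cube meets $O(\delta^{-d(s+s')})$ cells of $\cP(s,s')$, we get, for $s,s'\ge0$,
\begin{equation}\label{eq:cells}
|\cP(u,v)|\lesssim|\cP(u+s,v+s')|\lesssim\delta^{-d(s+s')}|\cP(u,v)|.
\end{equation}
Let $\cA(v)$ be the partition by the $a$-cube of side $\delta^v$ alone.

\paragraph{Step 2: Uniformity.}
After passing to subsets of size $\approx|\Omega|$, we may assume the following. For each common refinement $\cP$ of finitely many partitions $\cP(u,v)$ and $\cA(v)$ with rational parameters, every occupied cell contains $\approx|\Omega|/|\cP|$ flags.

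To arrange this for $J$ partitions, label each flag by the dyadic ranges $[N_i,2N_i)$ containing the sizes of its $J$ cells. Keep the most common label, which retains a fraction at least $\tau=(1+\log_2|\Omega|)^{-J}$ of the flags. Then repeatedly delete any occupied cell of the $i$th partition with fewer than $\tau N_i/(2J)$ remaining flags. That partition has at most $|\Omega|/N_i$ cells left after the labeling, so at most $\tau|\Omega|/2$ flags are deleted in all. Now enumerate the countably many partitions and let $J\to\infty$ slowly.

By \eqref{eq:cells} and compactness, along a subsequence $|\cP(p)|=\delta^{-H(p)+o(1)}$ locally uniformly in $p\in Q$, where $H$ is Lipschitz and $0\le H(p)\le d|p|$. For rational $p$, occupied cells of $\cP(p)$ have $\approx\delta^{H(p)}|\Omega|$ flags. The upper bound $\lessapprox\delta^{H(p)}|\Omega|$ holds uniformly for all $|p|\le1$, by rounding $p$ down to an arbitrarily fine rational grid. For rational $p$ with $|p|<1$, rescaling a cell gives $\delta^{H(p)-\alpha}\lessapprox F(\delta^{1-|p|})\lessapprox\delta^{-\alpha(1-|p|)}$. Hence $H(p)\ge\alpha|p|$ for all $|p|\le1$.

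Fix $M$ with $k/M<\min(c,1)/2$, and apply Lemma~\ref{lem:lip} to $G(p)=H(p)-(\frac{d+1}2+c)|p|$. We obtain $t$ and points $p_i=(u+it,v)$ with
\begin{equation}\label{eq:good}
H(p_i+se_1)+H(p_i+se_2)-2H(p_i)\ge(d+1+2c)s\qquad(t/2\le s\le1-|p_i|).
\end{equation}

\paragraph{Step 3: Many incidences at the scale $w=\delta^t$.}
Let $R_i=|\cP(p_i)\vee\cA(v+t)|/|\cP(p_i)|$, where $\vee$ denotes common refinement. Since $1\le R_i\lesssim w^{-k}$, some $i<M$ has $R_{i+1}\gtrsim w^{k/M}R_i$. Pass to a subsequence on which $i$ is constant. Fix an occupied cell $B$ of $\cP(p_i)$, and let $\nu$ be the uniform measure on the image of $\Omega\cap B$ under \eqref{eq:rescale}.

Within $\Omega\cap B$, call the cells of $\cP(p_{i+1})$ \emph{positions} and those of $\cA(v+t)$ \emph{directions}. Let $n_1$, $n_2$ and $n_{12}$ count the occupied positions, directions and position--direction pairs. Each cell of $\cP(p_{i+1})$ meets $O(1)$ cells of $\cP(p_i)$, so uniformity gives $n_2\approx R_i$ and $n_{12}/n_1\approx R_{i+1}$. It also shows that each occupied position has mass $\approx1/n_1$ and each occupied pair has mass $\approx1/n_{12}$.

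After rescaling, $(x,z)$ varies by $O(w)$ on a position $C$, and $a$ varies by $O(w)$ on a direction $V$. Choose representatives $(x_C,z_C)$ and $a_V$, and put each occupied pair $(C,V)$ into the bin $(V,\lfloor(z_C-\ip{a_V}{x_C})/w\rfloor)$. There are $O(n_2/w)$ bins. By Cauchy--Schwarz, there are $\gtrsim wn_{12}^2/n_2$ triples $(V,C,C')$ with $(C,V)$ and $(C',V)$ in one bin. The corresponding sets $(C\cap V)\times C'$ are disjoint, and $|D|\le C_1w$ on each of them for a constant $C_1\ge1$. Thus
\[(\nu\times\nu)\{|D|\le C_1w\}\gtrapprox\frac{wn_{12}}{n_1n_2}\gtrapprox w^{1+k/M}.\]

\paragraph{Step 4: Passing to the finest scale.}
Let $\chi\ge0$ be smooth, even, supported in $(-1,1)$, positive on $[-\frac12,\frac12]$ and of integral $1$. Define
\[I(\sigma)=\frac1\sigma\iint\chi(D/\sigma)\,d\nu\,d\nu=\frac1{2\pi}\int\hat\chi(\sigma\lambda)W(\lambda)\,d\lambda.\]
Step~3 gives $I(2C_1w)\gtrapprox w^{k/M}$. At the scale $\delta'=\delta^{1-|p_i|}\le w$, only the pairs $\omega=\omega'$ contribute. As $\alpha\ge3/2$, $H(p_i)\le1/10$ and $t\le1/10$, we get
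\[I(\delta')=\frac{\chi(0)}{\delta'|\Omega\cap B|}\lessapprox\delta^{2/5}\le w.\]

We now bound $|I(2C_1w)-I(\delta')|$ by splitting the frequencies into three ranges.
\begin{itemize}
\item The range $|\lambda|\le w^{-1/2}$ contributes $O(w^{1/2})$, because $|W|\le1$ and $\hat\chi(\sigma)=1+O(\sigma^2)$.
\item Let $\Lambda=\delta^{-s}$ with $t/2\le s\le1-|p_i|$. The sets defining $M_P(\delta^s)$ are $(s,0)$-small. Those defining $M_H(\delta^s)$ are $(0,s)$-small, since $D=b'-b+\ip{a'-a}{x'}$. By Step~2 and \eqref{eq:good}, $M_P(\delta^s)M_H(\delta^s)\lessapprox\delta^{(d+1+2c)s}$. By Lemma~\ref{lem:hl}, each of these $O(\log(1/\delta))$ dyadic blocks contributes $\lessapprox\delta^{cs}\le w^{c/2}$.
\item For $\Lambda>1/\delta'$, bound $M_P$ and $M_H$ by their values at $\delta'$. Lemma~\ref{lem:hl} gives $\lessapprox(\Lambda\delta')^{(d+1)/2}w^{c/2}$, and both factors $\hat\chi$ are $O((\Lambda\delta')^{-d-1})$. These blocks contribute $\lessapprox w^{c/2}$ in total.
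\end{itemize}
Altogether $w^{k/M}\lessapprox w^{1/2}+w^{c/2}$. Since $w=\delta^t$ with $t>0$ fixed, this contradicts the choice of $M$. \qed

\section{Construction of the hard point sets, Lemma~\ref{lem:con}}\label{app:con}
For $d=1$, take one class of equally spaced points. For $d\ge2$, each class will be a translate of a grid. The translations come from digit vectors on a sphere, as in Behrend's construction \cite{Beh} and in matching vector families \cite{DGY}. Fix a large integer $k$ and let the integer $B$ tend to infinity. Hidden constants may depend on $d$ and $k$.

\paragraph{Step 1: Separation modulo $1$.}
Let $Q=10dkB^2$, and let $p$ be a prime between $4dQ^{k+1}$ and $8dQ^{k+1}$. By pigeonholing, there is a set $\cA\subset\{1,\dots,B\}^{d\times k}$ of $\gtrsim B^{dk-2}$ arrays with the same Euclidean norm. For $a\in\cA$ and $i\in[d]$, put
\[v(a)_i=\sum_{l=0}^{k-1}a_{il}Q^l,\qquad s(a)_i=\sum_{l=0}^{k-1}a_{il}Q^{-l-1},\qquad\sigma(a)_i=\lfloor p\,s(a)_i\rfloor.\]
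Expanding the product shows that $\ip{v(a)}{s(b)}$ is an integer plus $\ip ab/Q$ plus a number in $[0,1/(5Q)]$. For $a\ne b$, the integer $\ip aa-\ip ab=\|a-b\|^2/2$ lies in $[1,Q/10]$. Replacing $s(a)-s(b)$ by $(\sigma(a)-\sigma(b))/p$ changes its inner product with $v(a)$ by at most $dQ^k/p\le1/(4Q)$. Hence
\begin{equation}\label{eq:mod}
\operatorname{dist}\big(\ip{v(a)}{\sigma(a)-\sigma(b)}/p,\ \Z\big)\ge\frac1{2Q}\qquad(a\ne b).
\end{equation}

\paragraph{Step 2: Removing short integer relations.}
Choose $T\in GL_d(\mathbb F_p)$ uniformly at random. Replace $v(a)$ by $Tv(a)$ and $\sigma(a)$ by $T^{-\top}\sigma(a)$, with entries represented in $\{0,\dots,p-1\}$. This preserves \eqref{eq:mod} and makes each $v(a)$ uniform on the non-zero vectors.

Let $z\in\Z^d$ be primitive with $\|z\|_\infty=t\le p$, say $|z_1|=t$. The equation $\ip vz=0$ requires $\sum_{i\ge2}v_iz_i\equiv0\pmod t$, and it then determines $v_1$. The congruence has $t^{d-2}$ solutions modulo $t$. For $v$ uniform on $\{0,\dots,p-1\}^d$, each has probability at most $(2/t)^{d-1}$. So $\Pr[\ip{v(a)}z=0]\lesssim1/(tp)$.

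Summing over primitive $z$ with $\|z\|_\infty\le N$ gives $O(N^{d-1}/p)$, which is at most $1/2$ for a suitable integer $N\asymp p^{1/(d-1)}$ with $N\le p$. Fix $T$ such that at least half of the arrays $a$ have $\ip{v(a)}z\ne0$ for all integer vectors with $0<\|z\|_\infty\le N$, and discard the other arrays.

\paragraph{Step 3: The classes.}
Let class $a$ consist of the points $(z+\sigma(a)/p)/N\in[1,2]^d$ with $z\in\{N,\dots,2N-1\}^d$, and let $\theta_a=v(a)/\|v(a)\|_1$. In the direction $\theta_a$, two points of class $a$ differ by at least $1/(dpN)$, by Step~2. By \eqref{eq:mod}, a point of class $a$ and a point of another class differ by at least $\delta_B:=1/(2dpNQ)$.

Each class has $N^d\asymp pN\asymp\delta_B^{-1}B^{-2}$ points. Since $p\asymp B^{2k+2}$, the number of classes is
\[\gtrsim B^{dk-2}\asymp p^{d/2}B^{-d-2}\asymp\delta_B^{-(d-1)/2}B^{-2d-1}.\]
As $B\le\delta_B^{-1/(2k)}$, the losses $B^2$ and $B^{2d+1}$ are at most $\delta_B^{-\kappa/2}$ once $k$ is large. Finally, $\delta_B$ is comparable to a fixed power of $B$, so every small $\delta$ satisfies $\delta\le\delta_B\lesssim\delta$ for some $B$. Discarding surplus points and classes completes the proof. \qed

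\end{document}
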